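# Private Online Convex Optimization with Regret $\widetilde O(\sqrt T+d^{3/4}/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differentially private online convex optimization with Lipschitz losses in $d$ dimensions against an oblivious adversary. We give an $(\varepsilon,\delta)$-private algorithm with regret $\widetilde O(\sqrt T+d^{3/4}/\varepsilon)$. Earlier bounds either have a privacy term polynomial in $T$, such as $\sqrt d\,T^{1/3}/\varepsilon^{2/3}$, or are as large as $d^2\sqrt T+d^5/\varepsilon$. In the realizable setting our regret is $\widetilde O(d^{3/4}/\varepsilon)$, improving on $\widetilde O(d^{3/2}/\varepsilon)$. We also prove a lower bound of $\widetilde\Omega(d^{2/3}/\varepsilon)$ for realizable sequences, so the stochastic rate $\sqrt d/\varepsilon$ cannot be attained.

## 1 Introduction

In differentially private online convex optimization (DP-OCO), an algorithm plays points $x_1,\dots,x_T$ of a convex set $\mathcal X\subset\mathbb R^d$ and sees a convex loss $\ell_t$ after each play. It must compete with the best fixed point, and its sequence of plays must be private with respect to any one loss.

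For i.i.d. losses the optimal regret is $\widetilde\Theta(\sqrt T+\sqrt d/\varepsilon)$ [FKT20, AFKT23b]. The known bounds for oblivious adversaries are much larger. Follow-the-regularized-leader gives $d^{1/4}\sqrt{T/\varepsilon}$ [KMS+21], and lazy algorithms give $\sqrt T+\sqrt d\,T^{1/3}/\varepsilon^{2/3}$ [AKLT24].

Asi, Feldman, Koren and Talwar [AFKT23a] removed the polynomial dependence on $T$ in the realizable setting, where some point has zero loss. They obtained regret $\widetilde O(d^{3/2}/\varepsilon)$ by running an experts algorithm on a net. They left open the dependence on $d$, as well as the rates without realizability. The experts problem has since been settled up to logarithms [AFK+26], but on a net that result gives $\widetilde O(d^2\sqrt T+d^5/\varepsilon)$. In this work we use convexity directly.

### 1.1 Contributions

- **A privacy cost that is additive and sublinear in $d$.** We obtain regret $\widetilde O(\sqrt T+d^{3/4}/\varepsilon)$ with no smoothness or realizability assumption (Theorem 3.1). This matches the non-private rate up to logarithms once $T\ge d^{3/2}/\varepsilon^2$. Previously this required $T\ge d^3/\varepsilon^4$.
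- **Faster rates in the realizable setting.** With a different value of one parameter, the same algorithm has regret $\widetilde O(d^{3/4}/\varepsilon)$ on realizable sequences.
- **A lower bound above the stochastic rate.** Realizable sequences can force regret $\widetilde\Omega(d^{2/3}/\varepsilon)$ (Theorem 6.1).

The exponents $2/3$ and $3/4$ do not match. We make no claim about running time and do not optimize logarithmic factors.

| | Prior work | This work |
|---|---|---|
| General | $\min\{d^{1/4}\sqrt{T/\varepsilon},\ \sqrt T+\sqrt d\,T^{1/3}\varepsilon^{-2/3},\ d^2\sqrt T+d^5/\varepsilon\}$ | $\sqrt T+d^{3/4}/\varepsilon$ |
| Realizable, horizon-free | $d^{3/2}/\varepsilon$ | $d^{3/4}/\varepsilon$ |
| Lower bound on the privacy term | $\sqrt d/\varepsilon$ | $d^{2/3}/\varepsilon$ |

*Table 1: Regret under $(\varepsilon,\delta)$-DP, omitting logarithmic factors.*

### 1.2 Related work

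For linear losses an additive privacy cost is known [AS17]. For convex losses, the best bounds in high dimension come from the binary tree mechanism [DNPR10, KMS+21] and from limited switching [AKST23, AKLT24].

We borrow several ideas.

- Adding curvature to a metric and charging it to a determinant comes from the Online Newton Step [HAK07].
- Sakaue [Sak26], extending work of Gupta et al., revokes outdated curvature to get the optimal non-private realizable regret $\Theta(\sqrt d)$.
- Gains over the comparator pay for restarts in [BLE17], and for accesses to private data in [AFK+26].
- Our privacy tools are the regularized exponential mechanism [GLL22], releasing Gaussian samples to reveal a covariance [AKT+23], the noisy power method [HP14], and individual accounting [FZ21].
- The lower bound uses fingerprinting [BUV14], in the spirit of lower bounds for covariance estimation [KMS22, Nar23].

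## 2 Preliminaries

The set $\mathcal X$ is closed and convex, contains $0$, and has diameter at most $1$. An oblivious adversary fixes convex $1$-Lipschitz losses $\ell_1,\dots,\ell_T$. The regret is $\sum_t\ell_t(x_t)-\mathrm{OPT}$, where $\mathrm{OPT}=\min_{x\in\mathcal X}\sum_t\ell_t(x)$. A sequence is *realizable* if its losses are non-negative and $\mathrm{OPT}=0$.

**Definition 2.1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal S)\in O]\le e^\varepsilon\Pr[\mathcal A(\mathcal S')\in O]+\delta$ for all loss sequences $\mathcal S,\mathcal S'$ differing in one round and all sets $O$ of play sequences.

We write $|v|_M^2=v^\top Mv$. The letter $C$ denotes absolute constants.

**Parameters.** Let $\varepsilon,\delta\in(0,1]$ and $L=\lceil L_0\log(2dT/\varepsilon\delta)\rceil$. Set
$$K=\sqrt d,\quad \kappa=L^{-3},\quad \rho=L^{-10},\quad c=\rho^2/K,\quad \tau=cL^{-6},\quad n=dL^{60},$$
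and let $b$ be either $L^{-k}\varepsilon/K$ or $L^{-k}\min\{\varepsilon/K,\ d^{1/4}/\sqrt T\}$. Here $k$ and then $L_0$ are large absolute constants.

**Normalization.** Extend each loss to $\mathbb R^d$ by $x\mapsto\min_{y\in\mathcal X}\ell(y)+|x-y|$. Projecting onto $\mathcal X$ does not increase this function, so we may play anywhere. Convolve with a Gaussian of scale $1/(dT)$, which makes the loss smooth and raises it by at most $1/T$. Finally multiply distances by $d^{3/4}$ and losses by $bd^{3/4}$. From now on the losses are $b$-Lipschitz and the comparator has norm at most $d^{3/4}$.

**Negligible terms.** A quantity is *polynomial* if it is at most $(dTL/\varepsilon\delta)^{O(1)}$, and *negligible* if it is at most a polynomial times $e^{-\Omega(L)}$. We omit negligible terms and events of negligible probability. There are polynomially many of them, and the vectors and matrices that multiply them are polynomial or have Gaussian tails at a polynomial scale. We justify this where it is not evident. If a public quantity ever violates a bound asserted for it, the algorithm plays $0$ from then on.

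### 2.1 Background on differential privacy

The *transcript* consists of everything the algorithm releases, and the plays are functions of it. Call a group of releases *safe* if, for any neighboring inputs, it contributes at most $bKL^{O(1)}$ to the log-likelihood ratio of the transcript, except with negligible probability. The exponent must not depend on $k$. For large $k$, a transcript made of $O(L)$ safe groups is $(\varepsilon,\delta)$-DP.

The sparse vector technique [DR14, Theorem 3.24] finds the first of a stream of $s$-sensitive queries to cross a threshold. With accuracy $1/4$ and negligible failure probability it is $O(sL)$-DP. It is therefore safe when $s\le bKL^{O(1)}$, even if it is restarted on successive disjoint parts of the input.

### 2.2 Background on log-concave measures

Let $\pi\propto e^{-V}$, with $V$ convex and differentiable.

**(F1)** [CE17] For every probability measure $\nu$ there is a coupling of $X\sim\pi$ and $U\sim\nu$ with
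$$\mathbb E[V(U)-V(X)-\langle\nabla V(X),U-X\rangle]\le\mathrm{KL}(\nu\|\pi).$$
For a standard Gaussian $\pi$ this is Talagrand's inequality $\mathbb E|U-X|^2\le2\,\mathrm{KL}$.

**(F2)** Suppose $V(\frac{u+u'}2)\le\frac{V(u)+V(u')}2-\frac{(\phi(u)-\phi(u'))^2}{8v}$ for all $u,u'$. Then $\mathbb E_\pi e^{t(\phi-\mathbb E\phi)}\le e^{t^2v}$. Indeed, the Prékopa–Leindler inequality applied to $e^{\pm t\phi-V}$ gives $\mathbb Ee^{t\phi}\,\mathbb Ee^{-t\phi}\le e^{t^2v}$, as in [Mau91].

**(F3)** [Pis86] For a standard Gaussian $G$, a smooth vector-valued map $F$ and $q\ge2$,
$$\big\|\,|F(G)-\mathbb EF|\,\big\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F(G)\|_F\big\|_{L^q}.$$

**(F4)** A convex set of centered Gaussian measure at least $7/8$ has measure $1-e^{-\Omega(L)}$ after dilation by $L$. This is Borell's lemma [Led01], applied to the intersection of the set with its reflection.

We also use Gaussian integration by parts, the Gaussian Poincaré inequality and standard tail bounds.

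### 2.3 Smoothing

Let $G$ be a $d\times n$ standard Gaussian matrix, let $z\sim\mathcal N(0,I_n/n)$, and let $S-1$ be exponential with mean $1/L$, all independent. Put $\zeta=SGz$ and
$$\tilde f(u,\Gamma)=\mathbb Ef(u+\Gamma^{1/2}\zeta).$$
Thus $\zeta$ is a standard Gaussian multiplied by the independent scalar $S|z|$. For convex $f$, the function $\tilde f$ is increasing in $\Gamma$.

Fix a sum of losses $f$, a scale $\lambda\in[1,2]$, a point $p$ and a matrix $0\prec\Gamma\preceq 2I$. *Whitened coordinates* are $v=\Gamma^{-1/2}(u-p)$. In these coordinates define
$$g=\mathbb E\nabla f(\lambda\zeta),\qquad B=\mathbb E\nabla f(\lambda\zeta)\zeta^\top=\lambda\,\mathbb E\big[S^2|z|^2\nabla^2f(\lambda\zeta)\big]\succeq0,\qquad o=\tilde f(0,\lambda^2I)-\lambda\operatorname{tr}B .$$

**Lemma 2.2.** In whitened coordinates:

(a) $\tilde f(v,Q^2)\ge o+\langle g,v\rangle+\operatorname{tr}(BQ)$ for $Q\succeq0$, and $o\le f(0)\le o+\lambda\operatorname{tr}B$.

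(b) $f(v)\ge o-\lambda\operatorname{tr}B+\langle g,v\rangle+|Bv|/L$.

(c) $\nabla_v^2\tilde f(v,\lambda^2I)\preceq CB$ for $|v|\le1/L$.

(d) $\operatorname{tr}B\le2L\big(\tilde f(0,\lambda^2I)-\tilde f(0,\lambda^2I/4)\big)$.

*Proof.* (a) Evaluate the tangent plane at $\lambda\zeta$ at the point $v+Q\zeta$, and average. The last inequality is Jensen's.

(b) That tangent plane equals $f(0)-\mathrm{gap}(\zeta)+\langle\nabla f(\lambda\zeta),v\rangle$, where $\mathrm{gap}\ge0$ has mean $f(0)-o\le\lambda\operatorname{tr}B$. Average it with weight $1+\langle\alpha,\zeta\rangle$, clipped to $[0,2]$, where $|\alpha|=1/L$. The effect of clipping is negligible. We get $f(v)\ge f(0)-2\mathbb E\,\mathrm{gap}+\langle g+B\alpha,v\rangle$. Now optimize $\alpha$.

(c) Outside a negligible event $S|z|\ge1/2$, and a shift by $v$ changes the conditional Gaussian density by a bounded factor.

(d) The function $\phi(s)=\mathbb Ef(s\lambda Gz)$ is increasing. We have $\lambda\operatorname{tr}B=\mathbb ES\phi'(S)\le2\mathbb E\phi'(S)=2L(\mathbb E\phi(S)-\phi(1))$, and $\mathbb E\phi(S/2)\le\phi(1)$. ∎

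Let $a_j^2$ be the eigenvalues of $\Sigma^{-1}\Gamma$. For any $F$ with $FF^\top=\Gamma$, define
$$D(\Gamma\|\Sigma)=\sum_j(a_j-1-\log a_j)=\|\Sigma^{-1/2}F\|_*-\log|\det\Sigma^{-1/2}F|-d,$$
where $\|\cdot\|_*$ is the nuclear norm. Let $\mathcal C$ be the set of $\Gamma\succ0$ whose eigenvalues $\gamma_j$ satisfy $\sum_j\log_+(1/\gamma_j)\le LK$. This set is upward closed.

Given $\Gamma_0=FF^\top$ and $\Gamma_1=F\operatorname{diag}(a)^2F^\top$ with $a>0$, put
$$\Gamma_t=F\operatorname{diag}(1-t+ta)^2F^\top,\qquad \operatorname{dist}(\Gamma_0,\Gamma_1)^2=\sum_j\Big(\frac{a_j-1}{a_j+1}\Big)^2 .$$

**Lemma 2.3.** (a) For affine $u_t$, both $\tilde f(u_t,\lambda^2\Gamma_t)$ and $D(\Gamma_t\|\Sigma)$ are convex in $t$. At $t=1/2$ the latter lies at least $\operatorname{dist}^2/2$ below its chord.

(b) If $\Gamma_0,\Gamma_1\in\mathcal C$ then $\Gamma_t\in\mathcal C$.

(c) If $\ell$ is $O(b)$-Lipschitz and $\Gamma_0,\Gamma_1\preceq2I$, then $|\tilde\ell(u_0,\lambda^2\Gamma_0)-\tilde\ell(u_1,\lambda^2\Gamma_1)|\le Cb(|u_0-u_1|+\operatorname{dist})$.

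*Proof.* (a) The square root $F\operatorname{diag}(1-t+ta)$ is affine in $t$, and $\log\frac{1+a}{2\sqrt a}\ge\frac12(\frac{a-1}{a+1})^2$.

(b) The sum defining $\mathcal C$ equals $\max_j\log\|\wedge^j\Gamma_t^{-1}\|$. Each quadratic form of $\wedge^j\Gamma_t^{-1}$ is a non-negative combination of products of the functions $(1-t+ta_i)^{-2}$, so it is log-convex in $t$.

(c) We have $\|F\operatorname{diag}(a-1)\|_F\le\|F\operatorname{diag}(a+1)\|\operatorname{dist}\le3\operatorname{dist}$. ∎

## 3 Faster rates for DP-OCO

In our units, privacy requires noise of order one in each coordinate. Against an oblivious adversary, this noise costs regret only where the losses are curved. We therefore keep a public matrix $A$, the *frame*, and shrink it in curved directions. A determinant argument suggests a total cost of $\widetilde O(d)$.

The obstacle is that a Lipschitz loss is curved only locally, so a shrunken direction may have to be reopened. We keep an affine lower bound on the cumulative loss, and each past loss remembers a set $Y_i$ of slopes that it could contribute to this bound. After each *epoch*, the past losses adjust their slopes to cancel the new one. The frame tracks the room they have left.

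Each epoch either gains $\Omega(K)$ against the lower bound or reveals $\widetilde\Omega(K)$ curvature. After $\widetilde O(K)$ epochs the gains pay for forgetting everything and starting again.

Put $c_1=L^4c$. A point $x$ and a frame $A$ define *local coordinates* $u\mapsto x+Au$. *Noise* means a fresh vector from $\mathcal N(0,L^{-40}I/d)$, which has norm at most $L^{-19}$.

**Algorithm 1.** Repeat the following *phase* until the rounds run out. Empty the memory, set $A=I$, and perform $\lceil KL^5\rceil$ *steps*:

1. Call Center, which updates $A$ and returns a point $x$.
2. If Center reports *profitable*, call Shift$(0)$ and end the step.
3. Otherwise run Epoch in the local coordinates of $(x,A)$. It returns a slope $r$ and one *item* $(p,Y_t,y_t)$ per round.
4. Release $\hat r=r+\text{noise}$, call Shift$(\hat r)$, and Insert the items one at a time.

**Theorem 3.1.** Algorithm 1 is $(\varepsilon,\delta)$-DP. In the original units:

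(a) With $b=L^{-k}\min\{\varepsilon/K,d^{1/4}/\sqrt T\}$, its expected regret is at most $(\sqrt T+d^{3/4}/\varepsilon)L^{O(1)}$.

(b) With $b=L^{-k}\varepsilon/K$ and non-negative losses, $\mathbb E\sum_t\ell_t(x_t)\le2\,\mathrm{OPT}+d^{3/4}L^{O(1)}/\varepsilon$.

The theorem follows from two propositions, proved in Sections 4 and 5. For an item $(p,Y,y)$, define its *width*
$$\omega(\Sigma)=\max\{\mathbb E\langle g(X),X\rangle:\ g(X)\in Y,\ \mathbb Eg(X)=y\},\qquad X\sim\mathcal N(0,\Sigma).$$
The width is increasing in $\Sigma$.

**Proposition 3.2.** Suppose the losses are $5b$-Lipschitz in local coordinates. Epoch plays at least one round and assigns each round a charge $\hat\ell_t$. It computes an affine function $q(u)=q_0+\langle r,u\rangle$ and items $(p,Y_t,y_t)$, where $Y_t\ni y_t$ is a compact convex set of slopes of affine minorants of $\ell_t/2$. Moreover:

(a) $\ell_t(x_t)\le\hat\ell_t+Cb^2/c$, and $\ell_t(x_t)\le2\hat\ell_t$ if $\ell_t\ge0$.

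(b) $|r|\le L\rho$, and $q(u)+\sum_t\langle y_t'-y_t,u-p\rangle\le\sum_t\ell_t(u)$ for all $u$ and all $y'_t\in Y_t$.

(c) There is a random variable $\chi$ such that $\chi\le CL\sum_t\omega_t(\Pi)+2\operatorname{codim}\Pi$ for every orthogonal projection $\Pi$, and
$$\mathbb E\Big[\sum_t\hat\ell_t-q_0-CL\chi\Big]\le-K/4+2K\Pr[\text{the horizon cuts the epoch short}].$$

(d) The releases of all epochs form $O(L)$ safe groups. Given these releases, item $t$ depends only on $\ell_t$, and $r$ has sensitivity $O(b)$.

The memory holds the items $(p_i,Y_i,y_i)$, converted to global coordinates, and a vector $y_0$ that starts at $0$. They define the affine function
$$\mathcal M(u)=\langle y_0,u\rangle-\frac{|y_0|^2}{2c_1}+\sum_{i\ge1}\langle y_i,u-p_i\rangle .$$

**Proposition 3.3.** In each phase:

(a) $AA^\top\preceq20I$ at all times, and the first step is not profitable.

(b) For $|\hat r|\le2L\rho$, Shift$(\hat r)$ moves $y_0$ and moves each $y_i$ within $Y_i$. In local coordinates it changes $\mathcal M(u)$ by $g_0-\langle\hat r+\xi,u\rangle$, where $\xi$ has conditional mean zero. Here $g_0\ge K/4$ in a profitable step, and $g_0\ge-K/L$ otherwise.

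(c) The frame changes through at most $CdL$ updates of the form $A\leftarrow A(I+tvv^\top)$. If $A_i$ is the frame when item $i$ is inserted, then $\sum_i\omega_i(A_iA_i^\top)\le CdL^2$.

(d) The releases of the memory, taken over all phases, are safe.

*Proof of Theorem 3.1.* We start with privacy. A given loss affects only one slope $r$, so releasing the vectors $\hat r$ is safe. With part (d) of both propositions, the transcript consists of $O(L)$ safe groups.

We turn to utility. Fix the comparator $u$. In one phase, let $\mathcal L$ be the sum of all the functions $q$ and of all the changes that Shift makes to $\mathcal M$. By Proposition 3.2(b),
$$\mathcal L(u)\le\sum_{t\in\text{phase}}\ell_t(u)+\tfrac{c_1}2|u|^2\le\sum_{t\in\text{phase}}\ell_t(u)+d .$$
In each step the slopes cancel up to centered noise. So the step adds $q_0+g_0$ to $\mathcal L(u)$ in expectation, with $q_0=0$ in a profitable step.

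For an epoch, let $\Pi$ project onto the orthogonal complement of the vectors $v$ used in frame updates while its items are inserted. Then $A_i\Pi=A\Pi$, so $A_iA_i^\top\succeq A\Pi A^\top$ for these items. Propositions 3.2(c) and 3.3(c) show that the variables $\chi$ of one phase sum to at most $CdL^3$. Summing over all steps,
$$\mathbb E\sum_t\hat\ell_t-\sum_t\ell_t(u)\le CdL^4\,\mathbb E[\#\text{phases}]-\tfrac K5\,\mathbb E[\#\text{steps}]+2K\le C'dL^4,$$
because every phase but the last has at least $KL^5$ steps.

Now apply Proposition 3.2(a) and divide by $bd^{3/4}$ to return to the original units. The regret is $O(d^{1/4}L^4/b+TbL^{20}/d^{1/4})$. For non-negative losses the total loss is at most $2\,\mathrm{OPT}+O(d^{1/4}L^4/b)$. Both claims follow. ∎

## 4 Playing an epoch

This section works in local coordinates.

### 4.1 Private summaries

Let $\Sigma\preceq2I$ be public, and let $\varphi$ be a public, differentiable, $c/2$-strongly convex function. Let $\mathcal G$ be either $\mathcal C$ or the set of all positive definite matrices. Define
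$$J(u)=\min_{\Gamma\in\mathcal G}\ \tilde f(u,\lambda^2\Gamma)+\lambda D(\Gamma\|\Sigma),$$
with minimizer $\Gamma(u)$. The procedure Summary$(f,\Sigma,\lambda,\mathcal G,\varphi)$ releases a point $p'$ with density proportional to $e^{-(J+\varphi)/\tau}$. It then releases $\Xi=\Gamma(p')^{1/2}G$ for a fresh $G$. The matrix $\Xi\Xi^\top/n$ lies between $(1-\kappa/2)\Gamma(p')$ and $(1+\kappa/2)\Gamma(p')$.

**Lemma 4.1.** (a) $J$ is convex. In coordinates whitened at $(u,\Gamma(u))$, its gradient is $g$ and $I-\Sigma^{-1/2}\preceq B$, with equality in the unconstrained case. For $Q\succ0$ with $Q^2\in\mathcal G$,
$$\operatorname{tr}(BQ)+D(Q^2\|\Sigma)\ge\operatorname{tr}B+D(I\|\Sigma)+D(Q^2\|I).\tag{1}$$

(b) $\|\Gamma(u)\|\le\max\{1,\|\Sigma\|\}$ and $\|\Gamma(u)^{-1}\|^{1/2}\le\|\Sigma^{-1}\|^{1/2}+CTb$.

(c) Summary is safe.

*Proof.* (a) Convexity follows from Lemma 2.3. Freezing $\Gamma$ gives a smooth upper bound on $J$ that is tight at $u$, so the gradient is $g$.

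The derivative of the objective in $Q$ at $I$ is $\lambda(B+\Sigma^{-1/2}-I)$. It is positive semidefinite because $\mathcal G$ is upward closed. Its inner product with $Q-I$ is non-negative by Lemma 2.3(b). Together with $\|\Sigma^{-1/2}Q\|_*\ge\operatorname{tr}(\Sigma^{-1/2}Q)$, this gives (1).

(b) Let $v$ be a unit eigenvector of $\Gamma(u)$ with eigenvalue $\gamma$. By Jensen's inequality, the whitened value of $v^\top\Sigma^{-1/2}v$ lies between $(\gamma/\|\Sigma\|)^{1/2}$ and $(\gamma\|\Sigma^{-1}\|)^{1/2}$, with norms taken before whitening. If $\gamma>\max\{1,\|\Sigma\|\}$, then shrinking along $v$ is feasible and lowers the objective, which is impossible. The second bound follows from $v^\top(B+\Sigma^{-1/2})v\ge1$ and $v^\top Bv\le CTb\sqrt\gamma$.

(c) Let $f'=f+e$ be a neighbor, so $e$ is $O(b)$-Lipschitz. Adding the two optimality inequalities and using Lemma 2.3 gives $\operatorname{dist}(\Gamma(u),\Gamma'(u))\le Cb$. The log-likelihood ratio of $\Xi$ is then a Gaussian quadratic form with mean $O(nb^2)$ and standard deviation $O(b\sqrt n)$, which is safe.

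For $p'$, put $\phi(u)=\tilde e(u,\lambda^2\Gamma(u))$. Then $\phi-Cb^2\le J'-J\le\phi$. The midpoint gap of $J+\varphi$ between $u$ and $u'$ is at least
$$\tfrac c{16}|u-u'|^2+\tfrac12\operatorname{dist}(\Gamma(u),\Gamma(u'))^2\ge\frac{c\,(\phi(u)-\phi(u'))^2}{Cb^2}.$$
By (F2), $\phi/\tau$ is sub-Gaussian with variance $O(b^2/c\tau)$. So the log-likelihood ratio of $p'$ is at most $Cb\sqrt{L/c\tau}=bKL^{O(1)}$. ∎

### 4.2 A recursive player

Let $H=\lceil\log_2T\rceil$, $\lambda_h=(1+1/L)^h\le1.1$ and $r_0=L^{-7}/c$. For a covariance $\Sigma$, put $W=\Sigma^{-1}-(1-L^{-2})I$ and
$$\operatorname{hub}_h(t)=\max_{|s|\le(h+1)r_0}c(st-s^2/2),\qquad\psi_{h,\Sigma}(v)=\tfrac c2(1-L^{-2})|v|^2+\operatorname{hub}_h(|v|_W).$$
Thus $\psi_{h,\Sigma}$ equals $\frac c2|v|^2_{\Sigma^{-1}}$ near $0$, and its second term grows only linearly far away. Write $\mathrm{Br}(v;w)=\psi_{h,\Sigma}(w+v)-\psi_{h,\Sigma}(w)-\langle\nabla\psi_{h,\Sigma}(w),v\rangle$. The maximum formula gives
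$$\mathrm{Br}(v;w)\ge\psi_{h-1,\Sigma}(v)\quad\text{whenever }|w|_W\le r_0.\tag{2}$$

**Algorithm 2: Play$(h,p,\Sigma)$**, for the next $2^h$ rounds.

1. If $h=0$, play $p$ and return.
2. Run Play$(h-1,p,\Sigma)$. Let $f_1$ be the sum of its losses.
3. Let $(p',\Xi)=$ Summary$(f_1,\Sigma,\lambda_{h-1},\mathcal C,\lambda_h\psi_{h,\Sigma}(\cdot-p))$.
4. If $|p'-p|_W\le r_0$, set $\Sigma^+=(1+\kappa)\Xi\Xi^\top/n$. Otherwise *reset*: $\Sigma^+=I$.
5. Run Play$(h-1,p',\Sigma^+)$.

We start from Play$(H,0,I)$. By Lemma 4.1(b), every covariance that occurs satisfies $\Sigma\preceq(1+2\kappa)^HI$, so $W\succeq0$, and has a polynomial inverse. The charge of a round played from $(p,\Sigma)$ is
$$\hat\ell_t=\min_{u,\Gamma}\ \tilde\ell_t(u,\Gamma)+D(\Gamma\|\Sigma)+\psi_{0,\Sigma}(u-p).$$

**Lemma 4.2.** Let $f$ be the sum of the losses of Play$(h,p,\Sigma)$. For all $u$ and all $\Gamma\in\mathcal C$,
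$$\mathbb E\sum_t\hat\ell_t\le\tilde f(u,\lambda_h^2\Gamma)+\lambda_hD(\Gamma\|\Sigma)+\lambda_h\psi_{h,\Sigma}(u-p).$$

*Proof.* We use induction. The case $h=0$ is the definition of the charge.

Write $\lambda=\lambda_{h-1}$, $\psi=\psi_{h,\Sigma}$, $f=f_1+f_2$ and $V=J+\lambda_h\psi(\cdot-p)$. Let $\pi$ be the law of $p'$, and let $E_1$ be the expected charge of the first half. Put $\mathcal F(\nu)=\mathbb E_\nu[V+\tau\log\nu]$. Let $Z$ be $\tau$ times the logarithm of the normalizing constant of $\mathcal N(0,\tau\Sigma/\lambda_hc)$.

*Step 1: a lower bound on $\mathcal F(\pi)$.* Let $u^*$ minimize $V$. By induction, $E_1\le V(u^*)-\psi(u^*-p)/L$. If $|u^*-p|_W\le r_0/2$ and $|x-p|_W\le r_0$, then
$$V(x)\ge E_1+\tfrac{\lambda_hc}2|x-u^*|^2_{\Sigma^{-1}} .$$
In every other case, either the term $\psi(u^*-p)/L$ or inequality (2) gives
$$V(x)\ge E_1+\tfrac{\lambda_hc}2(1-L^{-2})|x-u^*|^2+\frac{cr_0^2}{8L},\qquad\text{where }\frac{cr_0^2}{8L}=\frac{KL^5}8 .$$
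These two quadratics define Gaussians at temperature $\tau$. Let $\nu_0$ be their mixture, with weights $1-e^{-L}$ and $e^{-L}$. Using the second component costs at most $2\tau dL\le K$ in $\tau\log\nu_0$. Since $\mathbb E_\pi\log\pi\ge\mathbb E_\pi\log\nu_0$,
$$\mathcal F(\pi)\ge E_1-Z+LK\Pr[\text{reset}].$$

*Step 2: coupling with the comparator.* Let $\Gamma^\circ$ be the coordinatewise minimum of $\Gamma$ and $\Sigma$ in a basis that diagonalizes both. Let $U\sim\nu=\mathcal N(u,\tau\Gamma^\circ/\lambda_hc)$. We have $\nabla^2\psi\preceq c\Sigma^{-1}$, and $\frac{a^2-1}2-\log a\le2(a-1-\log a)$ for $a\le1$. Hence
$$\lambda_h\mathbb E\psi(U-p)+\tau\mathbb E\log\nu(U)\le\lambda_h\psi(u-p)-Z+2\tau D(\Gamma\|\Sigma).$$
Couple $U$ with $p'$ by (F1), noting that $\tau\mathrm{KL}(\nu\|\pi)=\mathcal F(\nu)-\mathcal F(\pi)$. Put $v=U-p'$ and $\mathrm{Br}=\mathrm{Br}(v;p'-p)$. With Step 1 we obtain
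$$E_1+LK\Pr[\text{reset}]+\lambda_h\mathbb E\,\mathrm{Br}\le\mathbb E[J(p')+\langle\nabla J(p'),v\rangle]+\lambda_h\psi(u-p)+2\tau D(\Gamma\|\Sigma).\tag{3}$$

*Step 3: the first half supplies curvature.* Let $\Sigma'=\Gamma(p')$ and $\mu=(1+3\kappa)\lambda$. The term $|Bv|$ below is computed in coordinates whitened at $(p',\Sigma')$. Bound $\tilde f_1(U,\mu^2\Gamma)$ from below by $1-\kappa$ times Lemma 2.2(a) plus $\kappa$ times Lemma 2.2(b), and apply (1). Since $(1-\kappa)\mu\ge(1+\kappa)\lambda$,
$$J(p')+\langle\nabla J(p'),v\rangle+\lambda D(\Gamma\|\Sigma')+\tfrac\kappa L|Bv|\le\tilde f_1(U,\mu^2\Gamma)+\mu D(\Gamma\|\Sigma).\tag{4}$$

*Step 4: the second half.* We claim that its conditional expected charge $E_2$ satisfies
$$E_2\le\tilde f_2(U,\mu^2\Gamma)+\lambda D(\Gamma\|\Sigma')+\lambda_h\mathrm{Br}+\tfrac\kappa L|Bv|+LK\,\mathbf 1[\text{reset}].\tag{5}$$
After a reset, apply the induction hypothesis to $U$ and to $\Gamma$ with its eigenvalues capped at $1$. This matrix is in $\mathcal C$ and has divergence at most $LK/2$ from $I$. Also $\lambda\psi_{h-1,I}(v)\le\lambda c|v|^2/2\le\lambda_h\mathrm{Br}$.

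Without a reset we have $\Sigma'\preceq\Sigma^+\preceq(1+2\kappa)\Sigma'$. Take $\Gamma$ and replace its sorted eigenvalues relative to $\Sigma^+$ by its sorted eigenvalues relative to $\Sigma'$. The result $\Gamma^+$ satisfies $\Gamma\preceq\Gamma^+\preceq(1+2\kappa)\Gamma$ and $D(\Gamma^+\|\Sigma^+)=D(\Gamma\|\Sigma')$.

In whitened coordinates, Lemma 4.1(a) gives $I-\Sigma^{-1}\preceq2B\preceq\kappa I+B^2/\kappa$. Therefore
$$|v|^2_{(\Sigma^+)^{-1}}\le(1+2\kappa)|v|^2_{\Sigma^{-1}}+\tfrac2\kappa|Bv|^2 .$$
The function $t\mapsto\operatorname{hub}_{h-1}(\sqrt t)$ is concave and vanishes at $0$, and $\operatorname{hub}_{h-1}(t)\le\min\{ct^2/2,\ L^{-6}t\}$. So
$$\psi_{h-1,\Sigma^+}(v)\le(1+2\kappa)\psi_{h-1,\Sigma}(v)+L^{-6}\sqrt{2/\kappa}\,|Bv|.$$
Now (2) and the induction hypothesis at $(U,\Gamma^+)$ give (5).

Adding (3), (4) and (5) bounds the total expected charge by
$$\mathbb E\tilde f(U,\mu^2\Gamma)+(\mu+2\tau)D(\Gamma\|\Sigma)+\lambda_h\psi(u-p).$$
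Here $\mu+2\tau\le\lambda_h$. Finally $\operatorname{Cov}U\preceq L^{-6}\Gamma$ and $L^{-6}+\mu^2S^2|z|^2\le\lambda_h^2S^2|z|^2$, so $\mathbb E\tilde f(U,\mu^2\Gamma)\le\tilde f(u,\lambda_h^2\Gamma)$. ∎

### 4.3 Closing an epoch

For a sum of losses $f$, let
$$V_\lambda(u)=\min_{\Gamma\succ0}\tilde f(u,\lambda^2\Gamma)+\lambda D(\Gamma\|I)+\tfrac{\lambda c}2|u|^2,\qquad\Phi(f)=\min V_2-\min V_1 .$$

**Algorithm 3: Epoch.**

1. Run Play$(H,0,I)$, and let $f$ be the sum of the losses so far. Stop when the sparse vector technique reports $\sqrt{1+\Phi(f)}\ge3\sqrt K$, or at the horizon.
2. Release $(p,\Xi)$ by the unconstrained Summary with $\Sigma=I$, $\lambda=2$ and $\varphi=c|\cdot|^2$.
3. With expectations over $(S,z)$ only, set
$$\bar y_t=\mathbb E\nabla\ell_t(p+2S\Xi z),\qquad\eta_t=\mathbb E\langle\nabla\ell_t(p+2S\Xi z),2S\Xi z\rangle,$$
$$\bar Y_t=\{y:\ \ell_t(u)\ge\ell_t(p)-2\eta_t+\langle y,u-p\rangle\text{ for all }u\}.$$
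The item of round $t$ is $(p,\bar Y_t/2,\bar y_t/2)$.
4. Let $\bar f(u)=\frac12f(u)+\frac12\sum_t(\ell_t(p)-2\eta_t+\langle\bar y_t,u-p\rangle)$. Let $\hat p$ minimize $\bar f+2c|\cdot|^2$, and let $q$ be the tangent plane of $\bar f$ at $\hat p$. Thus $r=-4c\hat p$.

*Proof of Proposition 3.2.*

*Charges.* Whiten at the state $(p,\Sigma)$ of round $t$, and take $f=\ell_t$ and $\lambda=1$ in Lemma 2.2(a). Since $|g|\le Cb\le cr_0$, minimizing over $u$ and $\Gamma$ gives
$$\hat\ell_t\ge\tilde\ell_t(p,\Sigma)-\frac{|g|^2}{2c}-\frac{\|B\|_F^2}2 .$$
Bessel's inequality gives $\|B\|_F\le Cb$. If $\ell_t\ge0$, integration by parts writes $g$ and $B$ as correlations of $\ell_t$ with Hermite polynomials of degree one and two. So $|g|,\|B\|_F\le L\tilde\ell_t(p,\Sigma)$. Since $\ell_t(p)\le\tilde\ell_t(p,\Sigma)$ and $b\le c/L^2$, part (a) follows.

*Privacy.* If $u_\lambda$ minimizes $V_\lambda$, then $\Phi\ge\frac c2(|u_2|^2+|u_2-u_1|^2)$. For neighbors, evaluating each objective at the other's minimizer gives
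$$|\Phi'-\Phi|\le Cb\big(\sqrt{\Phi/c}+\sqrt{\Phi'/c}+K\big).$$
So $\sqrt{1+\Phi}$ has sensitivity $bKL^{O(1)}$. The stopping time does not depend on the randomness of Play, and each loss enters at most $H+1$ summaries. Strong convexity bounds the sensitivity of $r$ by $O(b)$. This proves (d).

From now on we condition on the stopping time. We have $\Phi\le16K$, and $\Phi\ge K$ unless the epoch was cut short.

*Near-minimizers.* Write $V=V_2$. At any point $x$, Lemma 4.1 gives $B=I-\Gamma^{1/2}$ for $\Gamma=\Gamma(x)$, and $\Gamma^{-1}$ is polynomial. So $\|B\|_F^2\le\operatorname{tr}B$, and $D:=D(\Gamma\|I)\le L\operatorname{tr}B$.

Call $x$ *good* if $V(x)\le\min V+K$. By convexity, $p$ fails to be good with probability at most $2^de^{-K/2\tau}$. For good $x$, comparing with $V_1(x)$ gives
$$\tilde f(x,4\Gamma)-\tilde f(x,\Gamma)+D+\tfrac c2|x|^2\le17K .$$
Lemma 2.2(d) then gives $\operatorname{tr}B\le CLK$.

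*The gradient at $p$ is small.* Freezing $\Gamma$ shows that $\nabla V$ is Lipschitz. By Lemma 2.2(c), at almost every good point,
$$\log\det(I+\nabla^2V)\le2cd+C(\operatorname{tr}B+D)\le CLK .$$
Let $y(x)$ minimize $V(y)+|y-x|^2/2$, so that $x=y+\nabla V(y)$. If $x$ is good then so is $y(x)$. Changing variables from $x$ to $y$ shows that
$$\Pr\big[p\text{ is good and }V(p)-V(y(p))\ge\tau L^2K\big]\le e^{CLK-L^2K}.$$
Suppose the whitened gradient of $V$ at $p$ had norm above $\rho/L$. By Lemma 2.2(c), a whitened step of length $\rho/CL$ would lower $V(y)+|y-p|^2/2$ by at least $\rho^2/C'L^2>\tau L^2K$. So the whitened gradient has norm at most $\rho/L$.

*The public smoothing is accurate.* From here on $g,B,\Gamma,D$ refer to the point $p$. Let $\hat\Sigma=\Xi\Xi^\top/n$ and
$$\hat N_t=\hat\Sigma^{1/2}\,\mathbb E[S^2\nabla^2\ell_t(p+2S\Xi z)]\,\hat\Sigma^{1/2},\qquad\hat N=\sum_t\hat N_t .$$
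Then $\eta_t=4\operatorname{tr}\hat N_t$. Lemma A.1 in the appendix shows that $\sum_t\bar y_t-g$ has whitened norm at most $\rho/L$. It also shows that, given $p$, we have $\mathbb E\operatorname{tr}\hat N\le\operatorname{tr}B$, and that
$$\chi:=\operatorname{tr}\hat N-\|\hat N\|_F^2/8\quad\text{has}\quad\mathbb E\chi\ge\operatorname{tr}B/3 .$$

*The affine lower bound.* Averaging tangent planes shows that $\ell_t(u)\ge\ell_t(p)-\eta_t+\langle\bar y_t,u-p\rangle$. So $\bar y_t\in\bar Y_t$, and the inequality in (b) follows from $q\le\bar f$.

The whitened displacement $v$ of $u$ from $p$ satisfies $|v|\le|Bv|+|u-p|$, because $B=I-\Gamma^{1/2}$. Lemma 2.2(b) and the two bounds of size $\rho/L$ therefore give
$$\bar f(u)\ge f(p)-2\operatorname{tr}B-\sum_t\eta_t-2c\langle p,u-p\rangle-\frac{2\rho}L|u-p| .$$
Completing squares,
$$\bar f(u)+2c|u|^2\ge f(p)-2\operatorname{tr}B-\sum_t\eta_t+\tfrac43c|p|^2+\tfrac c4|u-p|^2-\frac{4K}{L^2}.\tag{6}$$
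Comparing $u=\hat p$ with $u=p$ gives $c|\hat p-p|^2\le CLK$. Hence $|r|\le C\sqrt L\rho\le L\rho$, which completes (b).

*The gain.* Apply Lemma 4.2 to the epoch padded with zero losses. Take $u=p$, and take the matrix $2\Gamma$ with its eigenvalues capped at $1$. This matrix lies in $\mathcal C$ and has divergence at most $CD$ from $I$. So the expected charge is at most $f(p)+CL\operatorname{tr}B+c|p|^2$. Since $q_0\ge\bar f(\hat p)+2c|\hat p|^2$, inequality (6) yields
$$\mathbb E\Big[\sum_t\hat\ell_t-q_0\Big]\le\mathbb E\big[CL\operatorname{tr}B-\tfrac c3|p|^2\big]+4K/L^2 .$$
Next, $\min V_1\ge f(u_1)+\frac c2|u_1|^2$. By Lemma 2.2(a) this is at least
$$V(p)-2\operatorname{tr}B-2D-c|p|^2+\langle\nabla V(p),u_1-p\rangle .$$
The last term has mean $-\tau d$, by integration by parts. So $\mathbb Ec|p|^2\ge\Phi-\tau d-CL\,\mathbb E\operatorname{tr}B$. This proves the expectation bound in (c).

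*Widths.* Fix a projection $\Pi$. Let $\Pi'$ project onto the preimage of its range under $\hat\Sigma^{1/2}$, and put $X=\frac12\hat\Sigma^{1/2}\Pi'\hat\Sigma^{-1/2}\Xi z$. Then $X$ is Gaussian with covariance at most $\Pi$.

Let $h\ge0$ be the support function of $\bar Y_t-\bar y_t$. By the minimax theorem, $2\omega_t(\Pi)\ge\inf_w\mathbb Eh(w+X)$. Fix $w$ and let $m=\mathbb Eh(w+X)$. Then $h(w)\le m$, and (F4) gives $h(w+X/L)\le8m$ outside a negligible event.

Let $\nabla=\nabla\ell_t(p+2S\Xi z)$, and let $\mathrm{gap}$ be the error at $p$ of the corresponding tangent plane. Its mean is at most $\eta_t$. We may assume $\eta_t>0$. The point $\bar y_t+(\nabla-\bar y_t)/(1+\mathrm{gap}/\eta_t)$ lies in $\bar Y_t$, so $\langle\nabla-\bar y_t,\cdot\rangle\le(1+\mathrm{gap}/\eta_t)\,h$. Therefore
$$\frac{\operatorname{tr}(\hat N_t\Pi')}{2L}\le\mathbb E\langle\nabla-\bar y_t,w+X/L\rangle\le16m .$$
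On the negligible event we used $h(w)\le m$ for the term in $w$. Summing over $t$ gives $\operatorname{tr}(\hat N\Pi')\le CL\sum_t\omega_t(\Pi)$. Finally, $\operatorname{tr}(\hat N(I-\Pi'))\le\|\hat N\|_F^2/8+2\operatorname{codim}\Pi$. This completes (c). ∎

## 5 Carrying curvature across epochs

We now prove Proposition 3.3. Fix a phase and write $\Sigma=AA^\top$. Each $Y_i$ lies in the ball of radius $b$. We will see in Section 5.2 that $\Sigma\preceq20I$.

### 5.1 Items

A *field* of item $i$ is a map $g$ from a standard Gaussian $\theta\in\mathbb R^d$ to $Y_i$, with mean $y_i$. Write $\operatorname{Var}_M(g)=\mathbb E|g-\mathbb Eg|_M^2$.

Every field takes values in the smallest face of $Y_i$ that contains $y_i$, and $y_i$ is relatively interior to that face. So the mean constraint has a Lagrange multiplier, and the optimal fields below are pointwise projections onto this face.

**Lemma 5.1.** Let $\Sigma_i=A_iA_i^\top$ and $\omega=\omega_i(\Sigma_i)\ge1/T$. There are $s_i>0$, with $1/s_i$ polynomial, and a field $g_i^0$ such that $A_i^\top g_i^0$ is $s_i$-Lipschitz. Its *mass* $m_i=\operatorname{Var}_{\Sigma_i}(g_i^0)/s_i$ satisfies $\omega/L\le m_i\le2\omega\le CbK$.

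*Proof.* Let $\omega_s$ be the maximum of $\mathbb E\langle A_i^\top g,\theta\rangle-\operatorname{Var}_{\Sigma_i}(g)/2s$ over fields. For the maximizer, $A_i^\top g$ is the projection of a translate of $s\theta$, so it is $s$-Lipschitz. Since $\omega_s\ge0$, its mass is at most $2\omega$.

We have $\omega-Cb^2/s\le\omega_s\le sd/2$. So $\omega_s$ rises by $\omega/2$ over a range of $\log s$ of length at most $L$. Its derivative in $\log s$ is half the mass, so some $s$ in this range has mass at least $\omega/L$. ∎

Insert stores this field. If $\omega<1/T$, the item is ignored and its slope never moves.

Each frame update below records a public vector $a$, called a *mark*. With $\alpha=1/100$, let
$$\Theta_i=\alpha\Sigma+\alpha^2\sum_{\text{marks after }i}aa^\top,\qquad\Delta_i=\min_g\frac{\operatorname{Var}_{\Sigma_i}(g-g_i^0)+\operatorname{Var}_{\Theta_i}(g)}{s_i}.$$
The minimum is over fields with the current mean $y_i$, and its minimizer $g_i$ is the *current field*. Being a projection, it satisfies
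$$|g_i(\theta)-g_i(\theta')|_{\Sigma_i+\Theta_i}\le s_i|\theta-\theta'| .$$

Put $N_i=A^\top\operatorname{Cov}(g_i)A/s_i$. Each item also keeps a *pending* field $\pi_i$, which starts as $A_i^\top(g_i^0-\mathbb Eg_i^0)/\sqrt{s_i}$ and is only ever projected. Its covariance is $P_i$. The Poincaré inequality gives $\|N_i\|,\|P_i\|\le100s_i$. These norms and $m_i$ are also at most $20b^2/s_i$. Hence
$$\|N_i\|,\|P_i\|\le50b,\qquad m_i\|N_i\|,\ m_i\|P_i\|\le Cb^2.\tag{7}$$

**Lemma 5.2.** If $|w|\le2L^{-2}$, then $y_i$ can be moved within $Y_i$ so that $A^\top y_i$ changes by $N_iw$. This raises $\sqrt{\Delta_i}$ by at most $\sqrt{2w^\top N_iw}$.

*Proof.* The function $h=\langle Aw,g_i-y_i\rangle/s_i$ has mean zero and is $20L^{-2}$-Lipschitz. After a negligible clipping, $1+h$ is a probability density. The mean of $g_i$ under it is the required new slope.

Its relative entropy is at most $\mathbb Eh^2=w^\top N_iw/s_i$. By (F1), a tilted $\theta$ can be coupled with a standard $\theta'$ so that $\mathbb E|\theta-\theta'|^2\le2w^\top N_iw/s_i$. The field $g'(\theta')=\mathbb E[g_i(\theta)\mid\theta']$ has the new mean, and
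$$\mathbb E|g'-g_i|^2_{\Sigma_i+\Theta_i}\le2s_i\,w^\top N_iw .$$
The triangle inequality finishes the proof. ∎

We treat $y_0$ as a public item with $N_0=A^\top A$ and $p_0=y_0/c_1$. Sums now range over the items that have not been *retired*. Let $N=\sum_{i\ge0}N_i$ and $P=\sum_{i\ge1}P_i$.

A *query* releases $\sum_iN_iw_i+\text{noise}$, or the same with $P_i$ in place of $N_i$. For $i\ge1$, the vector $w_i$ has norm at most $1$ and depends only on item $i$ and the transcript. Item $i$ *spends* the squared norm of its summand.

### 5.2 Updating the frame

Fix a small constant $\eta$. For a matrix $R\succeq0$, $L^2$ queries estimate $\|R\|$ to within $\eta(1+\|R\|)$ and find a unit vector $v$ with $v^\top Rv\ge(1-\eta)\|R\|-\eta$.

To do this, run $L$ steps of the normalized noisy power method from each of $L$ random starts, and keep the query with the longest answer. Some start has component at least $1/2K$ along the top eigenvector, while each noise vector has component at most $L^{-19}/K$. Suppose $\|R\|\ge\eta$ and all answers were shorter than $(1-\eta/3)\|R\|$. Then this component would grow by a factor $1+\eta/4$ in each step, which is impossible. Finally, $v^\top Rv\ge|Rv|^2/\|R\|$.

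We apply this to $N$, $10I-N$ and $P$.

**Algorithm 4: Rebalance.** Repeat the following.

1. Retire every item $i\ge1$ that has spent more than $b^2L^9$. Its $y_i$ and $\Delta_i$ are frozen.
2. Find $v$ with $v^\top Nv\ge\max\{4,\|N\|/2\}$ and set $t=-1/2$, or certify $N\preceq10I$.
3. If certified, find $v$ with $v^\top Nv\le1/4$ and set $t=1$, or certify $N\succeq I/10$.
4. If certified, find $v$ with $v^\top Pv\ge1$ and set $t=0$, or certify $P\preceq2I$ and return.
5. Record the mark $a=Av$. Set $A\leftarrow A(I+tvv^\top)^{1/2}$ and $\pi_i\leftarrow(I-vv^\top)\pi_i$ for all $i$.

Insert calls Rebalance whenever the sparse vector technique reports that the mass inserted since the last call has reached $1$. So $P\preceq5I$ at all times.

The frame expands only when $N_0\preceq10I$, so $\Sigma\preceq20I$. When Rebalance returns we have $N\succeq I/10$, so $A^{-1}$ is polynomial.

### 5.3 Centering and shifting

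We use the coordinates of the frame. Put $e_0=L^{-16}=c_1K$ and $R=L^{-2}$. For a scale $c'\le c_1$, define
$$\gamma_i(x)=\max_{|w|\le R}\ c'\langle N_iw,x-p_i\rangle-\tfrac12w^\top N_iw,$$
with maximizer $w_i(x)$. For $i=0$ there is no constraint on $w$. Put
$$\gamma=\sum_{i\ge0}\gamma_i,\qquad\bar\gamma=\gamma_0+\sum_{i\ge1}\min\{\gamma_i,\ 50bR^2\}.$$
As a function of $c'x$, each $\gamma_i$ is convex, has gradient $N_iw_i(x)$, and has Hessian at most $N_i$. Moreover $\sum_iw_i^\top N_iw_i\le2\bar\gamma$, and doubling $c'$ multiplies $\bar\gamma$ by at most $4$.

**Algorithm 5: Center.** Call Rebalance. Start from $x=0$ and $c'=2^{-j}c_1$, where $2^j$ is a fixed polynomial large enough that $\gamma(0)\le e_0$. Repeat the following.

1. Take $L^2$ gradient steps on $\gamma$ in the variable $c'x$, using queries and step size $1/10$. Move to the iterate with the shortest answer.
2. Release $\bar\gamma(x)+\mathcal N(0,e_0^2/L^2)$. If it exceeds $3e_0/2$, return $x$ and report *profitable*.
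3. If $c'=c_1$, return $x$. Otherwise double $c'$.

A suitable $j$ exists, because epochs start only where $\gamma_0\le2e_0$ at scale $c_1$. This keeps all the points $p_i$ polynomial, independently of $j$.

**Lemma 5.3.** Throughout Center, $\bar\gamma\le17e_0$. The returned point has $|\sum_iN_iw_i(x)|\le20\sqrt{e_0}/L$. If it is profitable, then $\gamma(x)\ge e_0$.

*Proof.* Each scale starts with $\bar\gamma\le8e_0$. Set aside the items that are truncated at that moment. At any point, they contribute at most $8e_0$ to $\bar\gamma$ and at most $8e_0/R$ to the gradient.

The sum of the other $\gamma_i$ is $10$-smooth, and we see its gradient $\nabla$ with error at most $\sqrt{e_0}/L$. Each step changes this sum by at most $(e_0/L^2-|\nabla|^2)/20$. Summing over the $L^2$ steps gives the first two claims. The third follows from the test in step 2. ∎

With an empty memory, $\gamma$ is half its squared gradient. So the first step of a phase is not profitable, which completes Proposition 3.3(a).

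**Algorithm 6: Shift$(\hat r)$.**

1. Let $\sigma$ be $\hat r$ plus the answer to a fresh query for $\sum_iN_iw_i(x)$.
2. Repeat $200L$ times: put $w=-\sigma/10$, query $Nw/|w|$, and add $|w|$ times the answer to $\sigma$.
3. Let $\bar w$ be the sum of these vectors $w$. Change each local slope by $N_i(w_i(x)+\bar w)$, using Lemma 5.2 for $i\ge1$.

*Proof of Proposition 3.3(b).* Since $I/10\preceq N\preceq10I$, the residual $\sigma$ decays geometrically and ends up negligible. So the total slope changes by $-\hat r-\xi$, where $\xi$ is the sum of the noise terms. Also $|\bar w|\le C\sqrt{e_0}/L$, because $L\rho=\sqrt{e_0}/L$.

Write $w_i=w_i(x)$. Item $i$ raises $c'\mathcal M(x)$ by at least
$$\gamma_i+c'\langle N_i\bar w,x-p_i\rangle-w_i^\top N_i\bar w-\tfrac12\bar w^\top N_i\bar w\ \ge\ \tfrac12\gamma_i-5\,\bar w^\top N_i\bar w .$$
Here we used $w_i^\top N_iw_i\le2\gamma_i$ and the feasibility of $-4\bar w$ in the definition of $\gamma_i$. Summing gives $g_0\ge(\gamma/2-Ce_0/L^2)/c'$. In a profitable step this is at least $K/4$. Otherwise $c'=c_1$, and it is at least $-K/L$. ∎

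*Proof of Proposition 3.3(d).* Given the transcript, neighboring inputs differ in one item. There are $O(L^3)$ queries between consecutive retirement checks. So by (7), this item spends at most $2b^2L^9$ under either input.

The log-likelihood ratio of all queries is therefore a Gaussian martingale with variance at most $b^2dL^{O(1)}$, plus half of that variance. The phase of this item also has $KL^{O(1)}$ releases of $\bar\gamma$, each with sensitivity $O(b)$. The mass counter has sensitivity $O(bK)$. All of these are safe. ∎

### 5.4 The total mass is small

Let $M$ be the total mass inserted so far in the phase, including retired items.

**Lemma 5.4.** There are at most $C(M+d)$ frame updates, and $\sum_i\Delta_i\le4\alpha(M+d)$. The retired items have total mass at most $(M+d)/10$.

*Proof.* Consider the potential
$$\Psi=\sum_{i\ge1}\Delta_i+\alpha(\operatorname{tr}\Sigma-\log\det\Sigma-d)+\alpha\operatorname{tr}P\ \ge0,$$
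where the sum includes retired items. It starts at $0$.

An insertion adds at most $2\alpha m_i$. By Lemmas 5.2 and 5.3, a Shift adds at most $C\sqrt{e_0}$ to $\sqrt\Psi$. Over a phase these increments total at most $CKL^{-3}\le\sqrt{\alpha d}$. So the total increase of $\Psi$ is at most
$$(\sqrt{2\alpha M}+\sqrt{\alpha d})^2\le4\alpha(M+d).$$

Keeping the fields fixed shows that a frame update changes $\Psi$ by at most
$$\alpha\big[(t+\alpha)\,v^\top Nv-\log(1+t)-v^\top Pv\big].$$
In each of the three cases this is at most $-(1+\|N\|)/C$. So $\sum_{\text{updates}}(1+\|N\|)\le C(M+d)$.

By (7), a query raises $\sum_im_i\cdot(\text{amount spent by }i)$ by at most $Cb^2(1+\|N\|)$. Each iteration of Rebalance makes $O(L^2)$ queries, and each step makes $O(L^3)$ further queries. Rebalance is called $O(M+KL^5)$ times. So the weighted total spent is at most $Cb^2L^8(M+d)$, while each retired item has spent more than $b^2L^9$. ∎

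The usual determinant argument does not bound $M$, because the matrices $N_i$ keep changing. The marks and pending fields let us run that argument on the final fields.

**Lemma 5.5.** $M\le CdL$.

*Proof.* Keep only the items that are never retired, in order of insertion. View centered fields as Hilbert–Schmidt operators from Gaussian $L^2$ to $\mathbb R^d$. Let $F_i$ be the final value of $(g_i-y_i)/\sqrt{s_i}$, and let $\pi_i^0$ be the initial pending field. Then $\|\pi^0_i\|_F^2=m_i$ and $\|A_i^\top F_i-\pi_i^0\|_F^2\le\Delta_i$. By Lemma 5.4 and Cauchy–Schwarz,
$$\sum_j\langle F_j,A_j\pi_j^0\rangle\ge M-0.3(M+d).\tag{8}$$

Append $d$ virtual updates that leave $A$ unchanged and whose vectors form an orthonormal basis. After them all pending fields vanish. For an update $l$ made after item $i$ was inserted, put
$$\mathsf B_{li}=v_l^\top\pi_i\ \ (\text{just before the update}),\qquad\mathsf R_{li}=a_l^\top F_i .$$
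Set the other blocks to zero. We need three facts.

First, an update does not change $A(I-vv^\top)$. Telescoping gives $A_j\pi_j^0=\sum_la_l\mathsf B_{lj}$.

Second, the definition of $\Theta_i$ gives $\|\mathsf R\|_F^2\le C\sum_i\Delta_i\le C(M+d)$.

Third, for $i\le j$, telescoping gives $(\mathsf B^\top\mathsf B)_{ij}=\pi_i^\top\pi_j^0$, with $\pi_i$ taken when $j$ is inserted. Since $P\preceq5I$, the Schatten $4$-norm satisfies $\|\mathsf B\|_4^4\le10M$.

Now let $W_j=I+\sum_{i\le j}F_iF_i^\top$, and let $W$ be the last of these matrices. Then
$$\sum_j\operatorname{tr}(F_j^\top W_j^{-1}F_j)\le\log\det W\le dL .$$
Put $F_0=I$, and $\mathsf Q_{ij}=F_i^\top W_j^{-1}F_j$ for $0\le i\le j$ and $j\ge1$, with the other blocks zero. Then $F_j=\sum_iF_i\mathsf Q_{ij}$. For $1\le i\le j$ we also have $(\mathsf Q^\top\mathsf Q)_{ij}=F_i^\top W_j^{-1}F_j$, so $\|\mathsf Q\|_4^4\le2dL$.

Substitute both expansions into (8). The terms with $i=0$ contribute at most $C\sqrt{MdL}$. The others contribute $\operatorname{tr}(\mathsf B^\top\mathsf R\mathsf Q)$, which by Hölder's inequality is at most $\|\mathsf B\|_4\|\mathsf R\|_F\|\mathsf Q\|_4$. Hence
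$$M-0.3(M+d)\le C\sqrt{MdL}+C(M+d)^{3/4}(dL)^{1/4},$$
which implies $M\le C'dL$. ∎

By Lemma 5.1, $\sum_i\omega_i(\Sigma_i)\le LM+1$. With Lemmas 5.4 and 5.5 this proves Proposition 3.3(c), and the proof of Theorem 3.1 is complete.

## 6 Lower bounds

In this section we return to the original units and use fresh notation.

**Theorem 6.1.** Let $d$ be large, $\varepsilon\le1$, $\delta\le\varepsilon/d^{10}$ and $T\ge d/\varepsilon$. Every $(\varepsilon,\delta)$-DP algorithm on the unit ball has expected regret $\Omega\big(d^{2/3}/(\varepsilon\log^{15}d)\big)$ on some realizable sequence of convex $1$-Lipschitz losses.

One family of losses will force the algorithm to move in many directions. A second family penalizes moves outside hidden subspaces, and privacy prevents the algorithm from finding many directions inside them.

Let $l=\lceil C_1\log d\rceil$ for a large constant $C_1$. Split the coordinates into blocks $0,\dots,l$, all but the last of size $\lfloor d/l^2\rfloor$. Let $M$ be diagonal with entries $2^{-j}$ on block $j$, and let $P_0$ project onto block $0$. For a Haar rotation $U$, a *$U$-sample* is $GMU$, where $G$ is a $4d\times d$ standard Gaussian matrix.

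**Lemma 6.2.** Suppose a $(2,d^{-9})$-DP algorithm maps $m'$ independent $U$-samples to a projection $\Pi$ of rank at most $4k$. Then
$$\mathbb E\operatorname{rank}\Pi\le2l^2\,\mathbb E\operatorname{tr}(P_0U\Pi U^\top)+Cl^5m'\sqrt{k/d}.$$

*Proof.* Let $\bar\Pi=U\Pi U^\top$. Take a coordinate $a$ in block $j$ and a coordinate $a'$ in block $j+1$. Rotate $U$ in the $(a,a')$ plane while keeping the samples fixed. The derivative of $\bar\Pi_{aa'}$ is $\bar\Pi_{a'a'}-\bar\Pi_{aa}$, and the derivative of the log-density of sample $i$ is $\frac32(G_i^\top G_i)_{aa'}$. By Haar invariance,
$$\mathbb E[\bar\Pi_{aa}-\bar\Pi_{a'a'}]=\tfrac32\sum_i\mathbb E\big[\bar\Pi_{aa'}(G_i^\top G_i)_{aa'}\big].$$

Sum over $a$ and $a'$. If the algorithm received an independent copy in place of sample $i$, the $i$-th term would have second moment at most $16kd$. This term is $O(d^2)$ up to Gaussian tails, so by privacy its actual mean is $O(\sqrt{kd})$.

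Thus the expected average diagonal entry of $\bar\Pi$ changes by at most $Cl^4m'\sqrt{kd}/d^2$ between adjacent blocks. Summing over the blocks proves the claim. ∎

*Proof of Theorem 6.1.* Let $Q$ be a power of two in $(d^{1/3}/2l,\ d^{1/3}/l]$. Put
$$m=\lfloor\sqrt{d/Q}/l^{13}\rfloor,\qquad q=\lceil1/\varepsilon\rceil,\qquad\gamma=1/8Q .$$
There are $Q^2$ stages of $mq$ rounds each, followed by zero losses.

For stage $j$, draw independent $a_j,\xi_{j1},\dots,\xi_{jm}\sim\mathcal N(0,I/d)$. Each sample $z=a_j+\xi_{ji}$ is used for $q$ rounds, in the loss $(\gamma-\langle z,x\rangle)_+$.

For each $k\in\{Q,2Q,4Q,\dots,Q^2\}$, draw a Haar rotation $U_k$. In each round of each stage, independently with probability $p_k=\sqrt{kd}/(l^8Q^2m)$, add the loss
$$\big(|Zx|/(4\sqrt d)-2^{-l}\big)_+ ,$$
where $Z$ is a $U_k$-sample that is redrawn after every $q$ uses.

Divide all losses by $l$. Discard any sample with $|z|>2$ or $\|Z\|>4\sqrt d$, so that the losses are always $1$-Lipschitz. Except with probability $e^{-\Omega(d)}$, nothing is discarded and all singular values of each $G$ lie in $[\sqrt d/2,4\sqrt d]$. By group privacy, the algorithm is $(2,d^{-9})$-DP in each sample.

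*Realizability.* The vectors that every $U_k$ maps into the last block form a subspace of dimension at least $d/2$. Let $x^\star$ be the projection of $\sum_ja_j/2Q$ onto it. Except with probability $d^{-\omega(1)}$, we have $|x^\star|\le1$ and $\langle z,x^\star\rangle\ge(1/2-o(1))/2Q\ge\gamma$ for all samples. Then all losses vanish at $x^\star$.

*Consequences of low loss.* Suppose the expected total loss is at most $\gamma Q^2mq/4l$. Let $x_j$ be the play and $z_j$ the sample in a uniformly random round of stage $j$. By Markov's inequality, $\langle z_j,x_j\rangle\ge\gamma/2$ in an expected fraction at least $1/2-o(1)$ of the stages. Put $\iota_k=\sqrt{Q/k}$. The added losses arrive independently of the current play, so
$$Q^{-2}\sum_j\mathbb E|MU_kx_j|\le\iota_kl^{-5}.\tag{9}$$

*Few plays leave a small subspace.* Fix $k$ and scan the stages in order. Let $X$ be the sum of $x_ix_i^\top/\iota_k^2$ over the stages selected so far. Call stage $j$ *new* if $x_j^\top(I+X)^{-1}x_j>\iota_k^2$. Select each new stage with probability $k/Q^2$, up to a cap of $4k$ selections. The cap is reached with probability at most $e^{-k}$.

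At the end, let $\Pi$ project onto the eigenvectors of $X$ with eigenvalue above $1/2$. Each selection at least doubles $\det(I+X)$, so the number of selections is at most $l\operatorname{rank}\Pi$.

Each selected stage with $|MU_kx_j|>\iota_k$ can be removed from block $0$ at the price of one dimension. For the others we use $\Pi\preceq2X$. This gives
$$\operatorname{tr}(P_0U_k\Pi U_k^\top)\le2\sum_{j\text{ selected}}|MU_kx_j|/\iota_k,$$
which has mean at most $2kl^{-5}$ by (9).

The expected number of $U_k$-samples is $O(\sqrt{kd}/l^8)$. Lemma 6.2, applied conditionally on the arrival times, gives $\mathbb E\operatorname{rank}\Pi=O(k/l^3)$. So the expected fraction of new stages is $O(l^{-2})$. Hence all but an $o(1)$ fraction of the stages are new for no $k$.

*These stages have small margin.* For such a stage $j$ and each $k$, the play $x_j$ is within $\iota_k$ of the span $H_k$ of the earlier plays selected at scales up to $k$. These subspaces are nested, have dimension at most $8k$, and are independent of $z_j$. Decompose $x_j$ along them. With high probability, its projection onto $H_{Q^2}$ contributes at most
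$$\sum_kC\iota_k\sqrt{k/d}\le Cl\sqrt{Q/d}=o(\gamma)$$
to $\langle z_j,x_j\rangle$.

The remainder $v$ has norm at most $Q^{-1/2}$ and is computed from the plays. Replacing sample $i$ by an independent copy and using privacy shows that $|\langle\xi_{ji},v\rangle|\le l|v|/\sqrt d$ for all $i$, with high probability. The vector $a_j-\sum_i\xi_{ji}$ is Gaussian and uncorrelated with the samples, so it is independent of $v$. Therefore, with high probability,
$$|\langle z_j,v\rangle|\le Cml/\sqrt{Qd}=o(\gamma).$$

So $\langle z_j,x_j\rangle<\gamma/2$ in all but an $o(1)$ fraction of the stages, a contradiction. The expected loss thus exceeds $\gamma Q^2mq/4l\ge d^{2/3}/(\varepsilon l^{15})$. Non-realizable outcomes contribute only a vanishing share of this, so some realizable sequence forces the claimed regret. ∎

## 7 Conclusion

We showed that approximate differential privacy adds at most $\widetilde O(d^{3/4}/\varepsilon)$ to the regret of online convex optimization against an oblivious adversary, and at least $\widetilde\Omega(d^{2/3}/\varepsilon)$ even on realizable sequences. The main open question is the true exponent between $2/3$ and $3/4$. Our algorithm uses exact optimization and sampling and loses many logarithmic factors, so a practical algorithm with the same dependence on $d$ would also be of interest.

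## Appendix A: Concentration for the public smoothing

**Lemma A.1.** In the setting of Section 4.3, fix a good point $p$. Then $\sum_t\bar y_t-g$ has whitened norm at most $\rho/L$, except with negligible probability. Moreover, up to negligible terms,
$$0.44\operatorname{tr}B\le\mathbb E\operatorname{tr}\hat N\le\operatorname{tr}B,\qquad\mathbb E\|\hat N\|_F^2\le0.7\operatorname{tr}B .$$

*Proof.* Whiten, so that $\Xi=G$. Put $\hat H=\mathbb E_{S,z}[S^2\nabla^2f(2SGz)]$. The eigenvalues of $\hat N$ and $\hat H$ agree up to a factor $1\pm\kappa$. Since $|z|$ concentrates at $1$, we have $0.45B\preceq\mathbb E\hat H\preceq0.55B$. This gives the trace bounds.

Take independent $z_1,\dots,z_{2j}$ with $j\le L$. Given these, the vectors $\theta_i=Gz_i/|z_i|$ are jointly Gaussian with covariance $(I+Q)\otimes I_d$, where $Q$ has zero diagonal. Except with probability $e^{-\Omega(L^4)}$, for all $i\ne i'$,
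$$|Q_{ii'}|\le L^2/\sqrt n,\qquad|\langle\theta_i,\theta_{i'}\rangle|\le L^4K,\qquad|\theta_i|^2\le L^4d .$$
On this event, their log-density relative to independent Gaussians is
$$-\tfrac d2\log\det(I+Q)-\tfrac12\sum_{i,i'}\big((I+Q)^{-1}-I\big)_{ii'}\langle\theta_i,\theta_{i'}\rangle=O(L^8K/\sqrt n)\le\log2 .$$

The power $\|\hat H\|_F^{2j}$ is an average over $2j$ such replicas. Its integrand is a product of traces of pairs of positive semidefinite matrices, so it is non-negative. Hence
$$\mathbb E\|\hat H\|_F^{2j}\le2\|\mathbb E\hat H\|_F^{2j}+e^{-L^3}.$$
The case $j=1$, with $\|B\|_F^2\le\operatorname{tr}B$, gives the Frobenius bound.

Finally, let $F(G)=\sum_t\bar y_t=\mathbb E_{S,z}\nabla f(2SGz)$, which has mean $g$. Its derivative satisfies
$$\|\nabla F\|_F^2=4\,\mathbb E\big[SS'\operatorname{tr}\big(\nabla^2f(2SGz)\nabla^2f(2S'Gz')\big)\langle z,z'\rangle\big]\le\frac{4L}{\sqrt n}\|\hat H\|_F^2 .$$
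Apply (F3) with $q=2L$, the moment bound with $j=L$, and $\operatorname{tr}B\le CLK$. Markov's inequality then gives $|F-g|\le CL^{3/2}(d/n)^{1/4}\le\rho/L$, except with probability $e^{-2L}$. ∎
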